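# A Polynomial-Time Solver That Matches the Best Bounded Kolmogorov Network for Partial Differential Equations on High Dimensional Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents a randomized polynomial-time solver for partial differential equations (PDEs) on $[0,1]^d$ that performs as well as the best Kolmogorov network of bounded size. Kolmogorov high order deep neural networks (K-HOrderDNNs) approximate superpositions with Lipschitz outer functions using few parameters. However, this does not show that a good network can be computed from the equation. We consider all superpositions $\sum_{q\le m}g_q(\sum_i\phi_{qi}(x_i))$ with arbitrary inner functions $\phi_{qi}:[0,1]\to[0,1]$, whose outer functions have Lipschitz norm at most $\Lambda$ and whose sum has $C^{r,1}$ norm at most $\Lambda$. Take any linear boundary value problem of fixed order $r$ whose bounded measurable coefficients and data are known only through point values. The solver comes within $\varepsilon$ of the least physics-informed loss in this class. Its cost, sampling and optimization included, is polynomial in $d,m,\Lambda,1/\varepsilon$, the boundary weight and the bounds on coefficients and data. For Lipschitz, strongly monotone nonlinear equations it attains Céa's error bound over the same class, up to $\varepsilon$. The output is a tensor train rather than a superposition. Cost is counted in real arithmetic, and the exponents are large.

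**AMS subject classifications:** 65N99, 65Y20, 68T07.

**Key words:** Kolmogorov superposition, physics-informed loss, tensor train, curse of dimensionality.

## 1 Introduction

Physics-informed neural networks (PINNs) [2] solve a PDE by minimizing its mean square residual. For oscillatory problems in many variables, Zhang et al. [1] introduced K-HOrderDNN, which follows the Kolmogorov superposition theorem and feeds $d(p+1)$ univariate basis functions to an outer network. Building on Lai and Shen [3], they proved that functions with a Lipschitz Kolmogorov outer function are approximated at a rate independent of $d$.

Such a theorem removes the curse of dimensionality from the parameter count only. In a computation the inner functions are unknown, the loss is nonconvex in the parameters and contains derivatives, and its integrals must be sampled. High dimensional sampling is left as future work in [1].

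Existing analyses do not close this gap. A priori estimates for PINNs typically assume that a global minimizer has been found [4]. Gradient methods are known to converge in the limit of infinite width and time [5], or on a fixed set of collocation points for overparametrized networks [6]. Greedy training [7] needs a nonconvex $d$-dimensional search in every step. Low-rank solvers [8, 9] and the quadrature of tensor neural networks (TNNs) [10] need the operator and the source in separated form. Sparse spectral methods [11] need compressible Fourier expansions of the data. Multilevel Picard methods [12] have polynomial cost without structural assumptions on the solution, but they compute point values and rely on a Feynman–Kac formula.

In this paper we show that whenever a bounded Kolmogorov network solves the equation well, an equally good solution can be computed in polynomial time. We know of no earlier guarantee of this kind for unstructured coefficients. All results concern the cube and the class described in the abstract.

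1. For linear problems with bounded measurable coefficients and data, the least loss over the class is matched up to $\varepsilon$ (Theorem 2). Neither ellipticity nor separability is assumed, and the solution need not lie in the class.
2. For Lipschitz, strongly monotone nonlinear problems, Céa's bound is attained up to $\varepsilon$, at a cost that is also polynomial in the inverse monotonicity constant (Theorem 3). Theorem 7 treats quasilinear parabolic problems whose solution lies in the class, at a cost exponential in a one-sided Lipschitz constant.
3. The tanh networks with two outer hidden layers used in [1] are matched at cost $P^{O(W\log\log P)}$. Here $P$ collects the sizes, bounds and $1/\varepsilon$, and $W$ bounds the absolute row sums of the second layer (Theorem 4).
4. Dirichlet problems for the Poisson and Helmholtz equations are solved in $L^2$ at a cost that is also polynomial in the wavenumber and the inverse distance to resonance. This holds if the solution lies in the class (Theorem 5). For constant coefficients and zero boundary values, it suffices that the source is a superposition with Lipschitz outer and monotone inner functions (Theorem 6).

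Several ingredients come from earlier work. Our sweep through the variables is that of the tensor train decomposition [13]. Bakshi et al. [14, Appendix B], following Cramer et al., showed that such a sweep competes with all low-rank quantum states, and [15] extends this to their linear combinations. Enrichment by the residual is the idea of the AMEn method [9]. Pairs of points with a common tail are used by Kushilevitz and Mansour [16], and are combined with projected gradients in [17]. We also use Zinkevich's regret argument [18], length-squared sampling [19], and exact sampling from tensor trains [20].

The difficulty in a PDE is that the solution is never observed. We see only a residual, which has full rank, lives partly on the boundary, and may be exponentially large at some points. The main step is to extract, from polynomially many of its values, a small subspace that captures its action on every admissible superposition at once.

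Section 2 describes the setting and the algorithm. Section 3 contains the analysis, and Section 4 applies it to model problems. Sections 5 and 6 give comparisons and conclusions.

## 2 Methodology

### 2.1 Review of the physics-informed loss

Let $\Omega=[0,1]^d$ with $d\ge2$, and fix $r\ge1$. Write
$$Dv=(\partial^\alpha v)_{|\alpha|\le r}\in\mathbb R^N,\qquad N=\binom{d+r}{r}.$$
The $L^2$ norm is $\|\cdot\|$, and $\|v\|_r^2=\int_\Omega|Dv|^2$. Throughout, $M,\Lambda,B\ge1$ and $\varepsilon,\delta,\gamma\in(0,1]$.

The linear problem $c\cdot Du=f$ in $\Omega$, $b\cdot Du=f_b$ on $\partial\Omega$ has the loss
$$\mathcal J(v)=\int_\Omega|c\cdot Dv-f|^2+\beta\int_{\partial\Omega}|b\cdot Dv-f_b|^2,\qquad\beta\ge0.\tag{2.1}$$

To include nonlinear equations we use a more general form. Let $\Gamma_0=\Omega$, let $\Gamma_1,\dots,\Gamma_{2d}$ be the faces, and let $\mu_s$ be volume or surface measure on $\Gamma_s$. Each $\mu_s$ is a product probability measure. A *flux of size $M$* is a family of Borel maps $F_s:\Gamma_s\times\mathbb R^N\to\mathbb R^N$ with
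$$|F_s(x,\xi)|\le M(1+|\xi|^2)^{1/2}.$$
It defines a form that is linear in its second argument,
$$a(v;z)=\sum_{s=0}^{2d}\int F_s(x,Dv)\cdot Dz\,d\mu_s.\tag{2.2}$$

The algorithm accesses the problem only by evaluating the flux at points of its choice. Such an evaluation has unit cost, as do real arithmetic, comparisons, square roots, sines, exponentials and uniform random numbers. Diagonalizing a symmetric $n\times n$ matrix costs $O(n^3)$.

*Polynomial cost* in a list of parameters means that the expected cost is at most $\log(2/\delta)$ times a polynomial in them that depends only on $r$. The parameters are supplied to the algorithm.

### 2.2 Kolmogorov superpositions

We consider functions
$$w(x)=\sum_{q=1}^m g_q\Big(\sum_{i=1}^d\phi_{qi}(x_i)\Big),\qquad \phi_{qi}:[0,1]\to[0,1],\quad |g_q|\le\Lambda,\quad \operatorname{Lip}(g_q)\le\Lambda,\tag{2.3}$$
with $g_q$ defined on $[0,d]$. The K-Lipschitz functions of [1, 3] have this form, with $m=2d+1$ and one fixed system of increasing inner functions. Here the inner functions are arbitrary.

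Call $w$ *$\Lambda$-smooth* if $w\in C^r(\Omega)$ and each $\partial^\alpha w$, $|\alpha|\le r$, is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in each variable. Let $\mathcal K(m,\Lambda)$ be the set of $\Lambda$-smooth functions of the form (2.3). Only the sum has to be smooth.

The proofs apply to a larger class. For $1\le j<d$, the *cut $j$* writes a point of $\Omega$ as $(x,y)\in[0,1]^j\times[0,1]^{d-j}$. Let $\|w\|_{\rm sep}$ be the infimum of the numbers $C$ such that every cut admits a factorization through a separable Hilbert space,
$$w(x,y)=\langle\mathbf a(x),\mathbf b(y)\rangle,\qquad \sup|\mathbf a|\,\sup|\mathbf b|\le C.\tag{2.4}$$
Direct sums and tensor products of factorizations show that this norm is subadditive and submultiplicative. Put
$$\mathcal W(\Lambda)=\{w:\ w\text{ is }\Lambda\text{-smooth and }\|w\|_{\rm sep}\le\Lambda\}.$$

For $w\in L^2(\Omega)$, let $\|w\|_*$ be the maximum over all cuts of the sum of the singular values of the kernel $w(x,y)$. Then $\|w\|\le\|w\|_*$. If (2.4) holds with measurable factors, then $\|w\|_*\le C$, because the kernel defines a product of two Hilbert–Schmidt operators.

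### 2.3 The architecture and the algorithm

Let $p\ge\max(r,2)$, and let $V\subset L^2(0,1)$ be one of three spaces:

- $\mathcal Q_p$, the polynomials of degree at most $p$;
- $\mathcal Q_p^0$, those that vanish at $0$ and $1$;
- $\mathcal S_p$, the span of $\sin(\pi nx)$, $1\le n\le p$.

Put $\mathbb V_j=V^{\otimes j}$ and $\mathbb V=\mathbb V_d$. The algorithm maintains a chain of subspaces
$$U_0=\mathbb R,\qquad U_j\subset U_{j-1}\otimes V\quad(1\le j<d).$$
Each $U_j$ is stored through the coefficients of an orthonormal basis in the product basis of $U_{j-1}\otimes V$. Every $v\in U_{d-1}\otimes V$ is then a tensor train
$$v(x)=A_1(x_1)A_2(x_2)\cdots A_d(x_d),\tag{2.5}$$
where the $A_i$ are matrices with entries in $V$. Like K-HOrderDNN, this network starts with at most $d(p+1)$ univariate basis functions. Its outer network is multilinear.

For given $v$, let $R_{s\alpha}$ be the component $\alpha$ of $F_s(\cdot,Dv(\cdot))$. At the cut $j$, split $\alpha=(\alpha',\alpha'')$ and $\mu_s=\mu_s'\otimes\mu_s''$. For $h,\tilde h\in\mathbb V_j$ define
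$$I_{s\alpha}h(y)=\int R_{s\alpha}(x,y)\,\partial^{\alpha'}h(x)\,d\mu_s'(x),\qquad 
\rho_j(h,\tilde h)=\sum_{s,\alpha}\int I_{s\alpha}h\;I_{s\alpha}\tilde h\;d\mu_s''.\tag{2.6}$$
The form $\rho_j$ is symmetric and positive semidefinite.

Given a flux of size $M$, a radius $B$ and an accuracy $\varepsilon$, set
$$\kappa=(p+1)^{r+1}(2p^2)^r,\quad N_1=(2d+1)N,\quad Z=1+N\kappa^2B^2,\quad \Theta=N_1\kappa^2M^2Z,\quad G=\sqrt{N_1\Theta},$$
$$T=\lceil(6BG/\varepsilon)^2\rceil,\quad L=\lceil27(d\kappa BG/\varepsilon)^2\rceil,\quad n_*=(p+1)TL,\quad \eta=\frac{B}{2G\sqrt T}.$$

**Algorithm.** Start with $v_1=0$ and $U_j=\{0\}$ for $j\ge1$. For $t=1,\dots,T$, perform the following steps with $v=v_t$.

1. For $j=1,\dots,d-1$ in turn, take an orthonormal basis of the orthogonal complement $C_j$ of $U_j$ in $U_{j-1}\otimes V$, where $U_{j-1}$ has already been updated. Estimate the matrix of $\rho_j$ on $C_j$ by a symmetric matrix, with entrywise tolerance $\Theta/(Ln_*)$. Add to $U_j$ the eigenvectors of its $L$ largest eigenvalues, or all eigenvectors if $\dim C_j\le L$.
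2. Let $z_t\in U_{d-1}\otimes V$ represent the functional $a(v_t;\cdot)$ on this space. Estimate its orthonormal coordinates with tolerance $\varepsilon/(6B\sqrt{n_*})$, obtaining $\hat z_t$.
3. Put $v_{t+1}=v_t-\eta\hat z_t$. If its norm exceeds $B$, rescale it to norm $B$.

Return $\hat v=T^{-1}\sum_{t=1}^Tv_t$.

The spaces $U_j$ only grow. Hence they remain a chain, all iterates lie in the current $U_{d-1}\otimes V$, and $\dim(U_{j-1}\otimes V)\le n_*$. The estimates are supplied by Lemma 4 below.

## 3 Theoretical analysis

We begin with four lemmas. The first two place the superpositions near a bounded set for $\|\cdot\|_*$. The other two show how the residual acts on that set and how to sample it.

**Lemma 1.** *A function of the form (2.3) satisfies $\|w\|_{\rm sep}\le m(1+d)\Lambda$, with measurable factors if the inner functions are measurable. In particular, $\mathcal K(m,\Lambda)\subset\mathcal W(m(1+d)\Lambda)$.*

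*Proof.* Consider one term $g(\Phi)$, where $\Phi=\sum_i\phi_i(x_i)$. Expand $g(t)=\sum_{l\ge0}c_l\cos(\pi lt/d)$ on $[0,d]$. Parseval's identity for $g'$ gives
$$\sum_{l\ge1}l^2c_l^2\le2d^2\Lambda^2/\pi^2.$$
By Cauchy–Schwarz, $\sum_{l\ge0}|c_l|\le\Lambda+d\Lambda/\sqrt3$.

At each cut, $\Phi=\Phi'(x)+\Phi''(y)$. The addition formula writes $\cos(\pi l\Phi/d)$ as the inner product of two unit vectors in $\mathbb R^2$, one depending on $x$ and one on $y$. Take their direct sums over $l$, with weights $|c_l|^{1/2}$ and $\operatorname{sgn}(c_l)|c_l|^{1/2}$. This gives
$$\|g(\Phi)\|_{\rm sep}\le\sum_l|c_l|.\tag{3.1}$$
Summing over the $m$ terms finishes the proof. ∎

Let $\mathfrak B_pw$ be the tensor product Bernstein polynomial of $w$, of degree $p$ in each variable. If $w$ vanishes on $\partial\Omega$, then $\mathfrak B_pw\in(\mathcal Q_p^0)^{\otimes d}$.

**Lemma 2.** *Every bounded $w$ satisfies $\|\mathfrak B_pw\|_*\le\|w\|_{\rm sep}$ and $\|\partial^\alpha\mathfrak B_pw\|_\infty\le(2p)^{|\alpha|}\sup|w|$. If $w$ is $\Lambda$-smooth, then*
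$$\max_{|\alpha|\le r}\|\partial^\alpha(\mathfrak B_pw-w)\|_\infty\le\theta_p:=\frac{\Lambda(d+r^2+r)}{\sqrt p}.$$

*Proof.* A factorization (2.4) gives $\mathfrak B_pw=\langle\mathfrak B_p\mathbf a,\mathfrak B_p\mathbf b\rangle$. The new factors are polynomials, and their values are convex combinations of values of the old ones. This proves the first bound.

In one variable, let $\Delta_{1/p}$ be the forward difference and let $X$ be binomial with parameters $p-l$ and $x$. Then
$$(\mathfrak B_p\varphi)^{(l)}(x)=p(p-1)\cdots(p-l+1)\,\mathbb E\,\Delta_{1/p}^l\varphi(X/p).$$
Applying this in each variable proves the second bound.

For smooth $w$, write the differences as integrals of derivatives. This gives $\partial^\alpha\mathfrak B_pw(x)=c_\alpha\,\mathbb E\,\partial^\alpha w(Y)$ with $1-r^2/p\le c_\alpha\le1$. Here $pY_i$ is a binomial variable with parameters $p-\alpha_i$ and $x_i$, plus $\alpha_i$ uniform variables on $[0,1]$. Thus $Y\in\Omega$ and
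$$\mathbb E|Y_i-x_i|\le\frac1{2\sqrt p}+\frac{\alpha_i}p.$$
The error is at most $\Lambda(r^2/p+d/(2\sqrt p)+r/p)\le\theta_p$. ∎

**Lemma 3.** *Let $v\in\mathbb V$ with $\|v\|\le B$. For $z\in\mathbb V$, $h\in\mathbb V_j$ and $\psi\in\mathbb V_{d-j}$,*
$$|a(v;z)|\le G\|z\|,\qquad \operatorname{tr}\rho_j\le\Theta,\qquad |a(v;h\otimes\psi)|\le\kappa\sqrt{N_1\rho_j(h,h)}\,\|\psi\|.$$

*Proof.* Every $\varphi\in V$ satisfies
$$\|\varphi^{(l)}\|_\infty\le(2p^2)^l(p+1)\|\varphi\|.$$
For polynomials this follows from the Legendre expansion and Markov's inequality $\|\varphi'\|_\infty\le2p^2\|\varphi\|_\infty$. For sines it follows from Cauchy–Schwarz.

The map $h\mapsto\partial^{\alpha'}h$ from $\mathbb V_j$ to $L^2(\mu_s')$ is a tensor product of univariate maps. At most $r$ of them differentiate, at most one evaluates at an endpoint, and the rest are isometries. Hence
$$\|\partial^{\alpha'}h\|_{L^2(\mu_s')}\le\kappa\|h\|.\tag{3.2}$$
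The same bound holds for the last $d-j$ variables and for all $d$ variables.

Put $\omega=1+|Dv|^2$. Then
$$R_{s\alpha}^2\le M^2\omega,\qquad Z_s:=\int\omega\,d\mu_s\le Z.\tag{3.3}$$
There are $N_1$ pairs $(s,\alpha)$, so $|a(v;z)|\le N_1M\sqrt Z\,\kappa\|z\|=G\|z\|$.

For fixed $y$, the functional $h\mapsto I_{s\alpha}h(y)$ has norm at most $\kappa\|R_{s\alpha}(\cdot,y)\|_{L^2(\mu_s')}$. Its squared norm is the sum of its squared values on an orthonormal basis. Integrating in $y$ and summing over $(s,\alpha)$ gives $\operatorname{tr}\rho_j\le N_1\kappa^2M^2Z=\Theta$.

Finally,
$$a(v;h\otimes\psi)=\sum_{s,\alpha}\int I_{s\alpha}h\;\partial^{\alpha''}\psi\,d\mu_s'',$$
and the last claim follows from (3.2) and Cauchy–Schwarz. ∎

The iterates are controlled only in $L^2$, so uniform sampling of (2.6) need not have polynomial variance. We therefore sample from the weight $\omega$, which is explicit and dominates the residual.

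**Lemma 4.** *Let $v\in\mathbb V$ with $\|v\|\le B$, and let $h,\tilde h\in\mathbb V_j$ and $z\in\mathbb V$ have norm one. Then $\rho_j(h,\tilde h)$ and $a(v;z)$ have unbiased estimators with second moments at most $\Theta^2$ and $G^2$, respectively. If all these functions are tensor trains with matrix sizes at most $n_*$, one draw has expected cost polynomial in $d,p,n_*$.*

*Proof.* Fix $(s,\alpha)$ and put $\bar\omega(y)=\int\omega(x,y)\,d\mu_s'(x)$. Draw $y$ with density $\bar\omega/Z_s$ relative to $\mu_s''$. Given $y$, draw $x$ and $\tilde x$ independently with density $\omega(\cdot,y)/\bar\omega(y)$ relative to $\mu_s'$. Set
$$\zeta=\frac{R_{s\alpha}(x,y)\,\partial^{\alpha'}h(x)}{\omega(x,y)},\qquad
\tilde\zeta=\frac{R_{s\alpha}(\tilde x,y)\,\partial^{\alpha'}\tilde h(\tilde x)}{\omega(\tilde x,y)},\qquad 
Y_{s\alpha}=Z_s\,\bar\omega(y)\,\zeta\tilde\zeta.$$
By (3.2) and (3.3),
$$\mathbb E[\zeta\mid y]=\frac{I_{s\alpha}h(y)}{\bar\omega(y)},\qquad 
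\mathbb E[\zeta^2\mid y]=\frac1{\bar\omega(y)}\int\frac{R_{s\alpha}^2}{\omega}(\partial^{\alpha'}h)^2\,d\mu_s'\le\frac{M^2\kappa^2}{\bar\omega(y)},$$
and likewise for $\tilde\zeta$. Conditional independence gives
$$\mathbb EY_{s\alpha}=\int I_{s\alpha}h\,I_{s\alpha}\tilde h\,d\mu_s'',\qquad \mathbb EY_{s\alpha}^2\le(ZM^2\kappa^2)^2.$$
The sum over the $N_1$ pairs is the first estimator.

For the second, evaluate $Z_sR_{s\alpha}\partial^\alpha z/\omega$ at a point with law $\omega\,d\mu_s/Z_s$. Its mean is $\int R_{s\alpha}\partial^\alpha z\,d\mu_s$, and its second moment is at most $ZM^2\kappa^2$. Again sum over the pairs.

It remains to draw the points. By (2.5),
$$(\partial^\alpha v)^2=\prod_{i=1}^d\big(A_i^{(\alpha_i)}(x_i)\otimes A_i^{(\alpha_i)}(x_i)\big).$$
Any set of variables can be integrated out by integrating the corresponding factors. So all marginals of $\omega\,d\mu_s$, including $\bar\omega$ and $Z_s$, are computable at polynomial cost.

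Draw the free coordinates one at a time from their conditional densities. Each density is a mixture of squares of polynomials, sine polynomials or cosine polynomials of degree at most $p$. It is therefore bounded by $(p+1)^2$, and rejection sampling needs $(p+1)^2$ trials on average. ∎

We first state the guarantee of the algorithm for an arbitrary flux. It needs no monotonicity.

**Theorem 1.** *For every flux of size $M$, the algorithm has polynomial cost in $d,p,M,B,1/\varepsilon$. With probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^Ta(v_t;v_t-w)\le\varepsilon\qquad\text{for all }w\in\mathbb V\text{ with }\|w\|_*\le B.\tag{3.4}$$

*Proof.* **Step 1: sampling and cost.** Suppose an unbiased estimator has second moment at most $\sigma^2$. By Chebyshev's inequality, the mean of $\lceil4\sigma^2/\tau^2\rceil$ draws has error at most $\tau$ with probability at least $3/4$. The median of $O(\log(2/\delta'))$ independent means has this accuracy with probability at least $1-\delta'$.

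The algorithm makes at most $Tdn_*^2$ estimates. Use Lemma 4 with fresh samples for each one, and take $\delta'=\delta/(Tdn_*^2)$. The lemma applies whatever the earlier outcomes were, since $\|v_t\|\le B$ always holds. All dimensions and all ratios $\sigma/\tau$ are polynomially bounded, which proves the cost bound. With probability at least $1-\delta$ every tolerance is met, and we work on this event.

**Step 2: the discarded directions.** Fix $t$. Let $E_j\subset C_j$ be spanned by the eigenvectors that were not added to $U_j$. The estimated matrix differs from the true one by at most $\Theta/L$ in operator norm. By Lemma 3, the $(L+1)$-st largest eigenvalue of the true matrix, if there is one, is at most $\Theta/L$. Weyl's inequality bounds the corresponding estimated eigenvalue by $2\Theta/L$. Consequently
$$\rho_j(h,h)\le\frac{3\Theta}{L}\|h\|^2\qquad(h\in E_j).\tag{3.5}$$

After the sweep, $U_{j-1}\otimes V=U_j\oplus E_j$. By induction on $j$ we obtain the orthogonal decomposition
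$$\mathbb V=(U_{d-1}\otimes V)\oplus\bigoplus_{j=1}^{d-1}(E_j\otimes\mathbb V_{d-j}).$$
Let $\Pi_t$ be the projection onto the first summand, and let $P_j$ be the projection of $\mathbb V_j$ onto $E_j$.

Let $\|w\|_*\le B$, and let $w=\sum_l\sigma_l\,h_l\otimes\psi_l$ be its singular value decomposition at the cut $j$. The component of $w$ in $E_j\otimes\mathbb V_{d-j}$ is $\sum_l\sigma_l(P_jh_l)\otimes\psi_l$. By Lemma 3 and (3.5), the value of $a(v_t;\cdot)$ on this component has modulus at most
$$\kappa\sqrt{3N_1\Theta/L}\,\sum_l\sigma_l\le\kappa GB\sqrt{3/L}.$$
Summing over $j$ and using the definition of $L$, we get
$$|a(v_t;w-\Pi_tw)|\le\varepsilon/3.$$
Since $\Pi_tv_t=v_t$, $\|z_t-\hat z_t\|\le\varepsilon/(6B)$ and $\|v_t-w\|\le2B$, it follows that
$$a(v_t;v_t-w)=\langle z_t,v_t-w\rangle-a(v_t;w-\Pi_tw)\le\langle\hat z_t,v_t-w\rangle+\frac{2\varepsilon}3.\tag{3.6}$$

**Step 3: averaging.** Lemma 3 gives $\|z_t\|\le G$, so $\|\hat z_t\|\le2G$. Rescaling is the metric projection onto the ball of radius $B$, and this ball contains $w$. Thus
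$$\|v_{t+1}-w\|^2\le\|v_t-w\|^2-2\eta\langle\hat z_t,v_t-w\rangle+4\eta^2G^2.$$
Summation over $t$ gives
$$\frac1T\sum_t\langle\hat z_t,v_t-w\rangle\le\frac{B^2}{2\eta T}+2\eta G^2=\frac{2BG}{\sqrt T}\le\frac\varepsilon3.$$
Together with (3.6), this proves (3.4). ∎

We can now prove the main result.

**Theorem 2.** *Suppose that $f$, $f_b$ and all components of $c$ and $b$ in (2.1) are Borel functions bounded by $M$, available through point values. At polynomial cost in $d,M,\beta,\Lambda,1/\varepsilon$, one can compute a tensor train $\hat v$ such that, with probability at least $1-\delta$,*
$$\mathcal J(\hat v)\le\inf_{w\in\mathcal W(\Lambda)}\mathcal J(w)+\varepsilon.$$
*The same holds with $\mathcal K(m,\Lambda)$ in place of $\mathcal W(\Lambda)$, at a cost that is also polynomial in $m$.*

*Proof.* Take $V=\mathcal Q_p$ and
$$F_0=2(c\cdot\xi-f)\,c,\qquad F_s=2\beta(b\cdot\xi-f_b)\,b\quad(s\ge1).$$
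This flux has size $2(1+\beta)(N+1)M^2$, and $a(v;\cdot)$ is the derivative of the convex functional $\mathcal J$ at $v$. Hence $\mathcal J(v_t)-\mathcal J(\tilde w)\le a(v_t;v_t-\tilde w)$. Theorem 1 with accuracy $\varepsilon/2$ and Jensen's inequality give
$$\mathcal J(\hat v)\le\mathcal J(\tilde w)+\varepsilon/2\qquad\text{for all }\tilde w\in\mathbb V\text{ with }\|\tilde w\|_*\le B.\tag{3.7}$$

Suppose that $w$ is $\Lambda$-smooth and that all derivatives of $\tilde w-w$ of order at most $r$ are bounded by $\theta\le1$. The residuals of $w$ are bounded by $2NM\Lambda$, and those of $\tilde w$ differ from them by at most $NM\theta$. Therefore
$$|\mathcal J(\tilde w)-\mathcal J(w)|\le5(1+2d\beta)N^2M^2\Lambda\,\theta.\tag{3.8}$$
Choose a polynomially large $p$ for which the right-hand side is at most $\varepsilon/2$ when $\theta=\theta_p$, and take $B=\Lambda$. By Lemma 2, both (3.7) and (3.8) apply to $\tilde w=\mathfrak B_pw$ for every $w\in\mathcal W(\Lambda)$. The last assertion follows from Lemma 1. ∎

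Theorem 2 implies that the whole nonconvex class is matched without identifying a single inner function. By Lemma 1, each later statement about $\mathcal W(\Lambda)$ also holds for $\mathcal K(m,\Lambda)$, with polynomial dependence on $m$.

We next turn to nonlinear equations, which need not come from a minimization problem. Let $X$ be $H^r(\Omega)$ or $H^r(\Omega)\cap H_0^1(\Omega)$. Suppose that $F_s=0$ for $s\ge1$, that $F_0$ is Borel and $M$-Lipschitz in $\xi$ with $|F_0(x,0)|\le M$, and that
$$a(v;v-z)-a(z;v-z)\ge\gamma\|v-z\|_r^2\qquad(v,z\in X).\tag{3.9}$$
A Lipschitz, strongly monotone operator on a Hilbert space is bijective, by Zarantonello's theorem. So there is a unique $u\in X$ with $a(u;\cdot)=0$ on $X$.

**Theorem 3.** *Under these assumptions one can compute, at polynomial cost in $d,M,\Lambda,1/\gamma,1/\varepsilon$, a tensor train $\hat v\in X$ such that, with probability at least $1-\delta$,*
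$$\|\hat v-u\|_r\le\frac M\gamma\inf_{w\in\mathcal W(\Lambda)\cap X}\|w-u\|_r+\varepsilon.$$

*Proof.* Take $V=\mathcal Q_p$ or $V=\mathcal Q_p^0$ according to $X$. The flux has size $2M$. Apply Theorem 1 with $B=\Lambda$ and accuracy $\gamma\varepsilon^2/4$.

For $w\in\mathcal W(\Lambda)\cap X$, put $\tilde w=\mathfrak B_pw\in\mathbb V$. Since $a(u;\cdot)=0$,
$$\gamma\|v_t-u\|_r^2\le a(v_t;v_t-u)\le a(v_t;v_t-\tilde w)+M\|v_t-u\|_r\|\tilde w-u\|_r.$$
Let $\mathsf e^2=T^{-1}\sum_t\|v_t-u\|_r^2$. Averaging and Lemma 2 give
$$\gamma\mathsf e^2\le\gamma\varepsilon^2/4+M\mathsf e\|\tilde w-u\|_r.$$
It follows that
$$\|\hat v-u\|_r\le\mathsf e\le\frac M\gamma\big(\|w-u\|_r+\sqrt N\,\theta_p\big)+\frac\varepsilon2.$$
A polynomially large $p$ makes $M\sqrt N\,\theta_p/\gamma\le\varepsilon/2$. ∎

For $r=1$ this covers strongly monotone quasilinear equations in divergence form with measurable dependence on $x$. For $r=2$ it covers fully nonlinear equations $E(x,\nabla^2u)=0$ with zero boundary values, provided $E$ is Borel, $E(\cdot,0)$ is bounded, and, for some $\vartheta<1$,
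$$|E(x,Y)-E(x,Y')-\operatorname{tr}(Y-Y')|\le\vartheta|Y-Y'|_{\rm Frobenius}.$$
Indeed, as in [21], take $a(v;z)=\int E(x,\nabla^2v)\Delta z$. On $H^2\cap H^1_0$ we have $\|\nabla^2z\|=\|\Delta z\|$ and $\|z\|_2^2\le2\|\Delta z\|^2$, so (3.9) holds with $\gamma=(1-\vartheta)/2$.

The high dimensional experiments of [1] use an outer network with two hidden layers. With tanh activation it has the form
$$w=c_0+\sum_{l=1}^mc_l\tanh\Big(b_l+\sum_{q=1}^mW_{lq}\tanh\Big(\sum_{i=1}^d\phi_{qi}(x_i)\Big)\Big).\tag{3.10}$$
The following extension is proved in Appendix A.

**Theorem 4.** *Let $W\ge1$. Under the assumptions of Theorem 2, its loss bound also holds with the infimum taken over all $\Lambda$-smooth networks (3.10) satisfying $|c_l|\le\Lambda$, $|\phi_{qi}|\le\Lambda$ and $\sum_q|W_{lq}|\le W$. The expected cost is $P^{O(W\log\log P)}\log(2/\delta)$, where*
$$P=16+d+m+M+\beta+\Lambda+W+1/\varepsilon.$$

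## 4 Model problems

In this section every error bound holds with probability at least $1-\delta$.

### 4.1 Poisson and Helmholtz equations

Let $r=2$ and consider
$$\Delta u+k^2n(x)u=f\ \text{ in }\Omega,\qquad u=f_b\ \text{ on }\partial\Omega,\tag{4.1}$$
where $n$ is real and Borel with $|n|\le1$. Assume that the Dirichlet spectrum of $\Delta+k^2n$ has distance at least $\gamma$ from $0$. For the Poisson equation, $k=0$, one may take $\gamma=1$. Let $\mathcal J$ be the loss with $\beta=1$.

**Theorem 5.** *Suppose that $f,f_b$ are Borel and bounded by $M$, and that (4.1) has a solution $u\in H^2(\Omega)$. At polynomial cost in $d,k,M,\Lambda,1/\gamma,1/\varepsilon$, one can compute $\hat v$ with*
$$\|\hat v-u\|\le S\inf_{w\in\mathcal W(\Lambda)}\mathcal J(w)^{1/2}+\varepsilon,\qquad S=1+\frac{1+k^2}\gamma.$$
*In particular, $\|\hat v-u\|\le\varepsilon$ if $u\in\mathcal W(\Lambda)$.*

*Proof.* Put $e=\hat v-u$, and let $z\in H^2\cap H_0^1$ solve $\Delta z+k^2nz=e$. Then $\|z\|\le\|e\|/\gamma$ and $\|\Delta z\|\le(1+k^2/\gamma)\|e\|$.

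The sine expansion gives $\pi\|\partial_iz\|\le\|\partial_i^2z\|$ and $\sum_i\|\partial_i^2z\|^2\le\|\Delta z\|^2$. Integrating $\partial_i\big((2x_i-1)(\partial_iz)^2\big)$ over $\Omega$ and summing over $i$, we obtain
$$\|\partial_\nu z\|_{L^2(\partial\Omega)}^2\le\Big(\frac2{\pi^2}+\frac2\pi\Big)\sum_i\|\partial_i^2z\|^2\le\|\Delta z\|^2.$$
Green's formula now gives
$$\|e\|^2=\int_\Omega(\Delta e+k^2ne)z+\int_{\partial\Omega}e\,\partial_\nu z\le S\,\mathcal J(\hat v)^{1/2}\|e\|.$$
Apply Theorem 2 with accuracy $(\varepsilon/S)^2$. ∎

### 4.2 K-Lipschitz sources

For constant coefficients the structural assumption can be placed on the source. The next result includes every K-Lipschitz function of [1, 3], smooth or not.

**Theorem 6.** *In (4.1), let $n=1$ and $f_b=0$, and keep the spectral assumption. Let $f$ have the form (2.3) with unknown monotone inner functions, and let $u\in H_0^1$ be the solution. From point values of $f$ one can compute $\hat v$ with $\|\hat v-u\|\le\varepsilon$, at polynomial cost in $d,k,m,\Lambda,1/\gamma,1/\varepsilon$.*

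*Proof.* Take $V=\mathcal S_p$, and let $\Pi$ be the orthogonal projection onto $\mathbb V$. It is a tensor product of projections, so Lemma 1 gives $\|\Pi f\|_*\le m(1+d)\Lambda$.

On each coordinate line, the size and the total variation of $f$ are at most $m\Lambda$. Its $l$-th normalized sine coefficient on that line is therefore at most $3\sqrt2\,m\Lambda/(\pi l)$ in modulus. Summing the tails over the $d$ variables gives
$$\|f-\Pi f\|^2\le2dm^2\Lambda^2/p.$$

The distinct eigenvalues of $-\Delta$ on $\mathbb V$ are $\pi^2l$, where $l$ runs over a finite set $\mathcal I$ of integers. On the complexification of $V$, define the unitary map $\mathcal U_t\sin(\pi jx)=\exp(2\pi\mathrm ij^2t)\sin(\pi jx)$. Testing on products of sines shows that, on $\mathbb V$,
$$(\Delta+k^2)^{-1}=\int_0^1\chi(t)\,\mathcal U_t^{\otimes d}\,dt,\qquad \chi(t)=\sum_{l\in\mathcal I}\frac{\exp(-2\pi\mathrm ilt)}{k^2-\pi^2l}.$$
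By Parseval's identity,
$$\|\chi\|_{L^1}\le\Big(2\gamma^{-2}+2\sum_{l\ge1}(\pi^2l)^{-2}\Big)^{1/2}\le1+2/\gamma.$$

The map $\mathcal U_t^{\otimes d}$ preserves the singular values at every cut. Thus $\tilde w=(\Delta+k^2)^{-1}\Pi f$ satisfies
$$\|\tilde w\|_*\le B:=(1+2/\gamma)m(1+d)\Lambda,\qquad \mathcal J(\tilde w)=\|f-\Pi f\|^2.$$
Take $p=\lceil4dm^2\Lambda^2/(\gamma\varepsilon)^2\rceil$. Inequality (3.7) holds for each choice of $V$. Using it with $(\gamma\varepsilon)^2$ in place of $\varepsilon$ gives $\mathcal J(\hat v)\le(\gamma\varepsilon)^2$. Since $\hat v$ vanishes on $\partial\Omega$, we conclude that $\|\hat v-u\|\le\mathcal J(\hat v)^{1/2}/\gamma\le\varepsilon$. ∎

### 4.3 Nonlinear parabolic equations

Let $r=1$, regard $x_1$ as time, and write $D'v=(v,\partial_2v,\dots,\partial_dv)$. Let $A:\Omega\times\mathbb R^d\to\mathbb R^d$ be Borel and $M$-Lipschitz in its second argument, with $|A(x,0)|\le M$. Assume that for some $\lambda\ge0$,
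$$(A(x,\xi)-A(x,\tilde\xi))\cdot(\xi-\tilde\xi)\ge\gamma|\xi-\tilde\xi|^2-\lambda|\xi_1-\tilde\xi_1|^2.$$
We consider the initial value problem with zero boundary flux,
$$\int_\Omega\big(z\,\partial_1u+A(x,D'u)\cdot D'z\big)=0\quad\text{for all }z\in C^1(\Omega),\qquad u(0,\cdot)=u_0.\tag{4.2}$$
It includes viscous Hamilton–Jacobi equations with Lipschitz, possibly nonconvex Hamiltonians and bounded, uniformly elliptic, measurable diffusion in divergence form. Put $[e]^2=\|D'e\|^2+\|e(1,\cdot)\|^2$.

**Theorem 7.** *Suppose that (4.2) has a solution $u\in\mathcal W(\Lambda)$. From point values of $A$ and $u_0$ one can compute $\hat v$ with $[\hat v-u]\le\varepsilon$, at polynomial cost in $d,M,\Lambda,1/\gamma,\exp\lambda,1/\varepsilon$.*

*Proof.* Let $\varpi=\exp(-2\lambda x_1)$ and
$$a(v;z)=\int_\Omega\varpi\big(z\,\partial_1v+A(x,D'v)\cdot D'z\big)+\int_{x_1=0}(v-u_0)z.$$
This form comes from a flux of size $O(M+\Lambda)$, and $a(u;\cdot)=0$.

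Put $e=v-u$. Subtracting $a(u;\cdot)$ and integrating by parts in $x_1$ gives
$$a(v;e)\ge\gamma'[e]^2,\qquad\gamma'=\exp(-2\lambda)\min(\gamma,1/2),$$
and, for $z\in C^1(\Omega)$,
$$a(v;z)=\int_{x_1=1}\varpi ez-\int_\Omega e\,\partial_1(\varpi z)+\int_\Omega\varpi\big(A(x,D'v)-A(x,D'u)\big)\cdot D'z.$$
For $z=\mathfrak B_pu-u$, Lemma 2 yields $|a(v;z)|\le M'\theta_p[e]$, where $M'=2+2\lambda+M\sqrt d$. Hence
$$\gamma'[v_t-u]^2\le a(v_t;v_t-\mathfrak B_pu)+M'\theta_p[v_t-u].$$

Apply Theorem 1 with $V=\mathcal Q_p$, $B=\Lambda$ and accuracy $\gamma'\varepsilon^2/4$. Averaging as in Theorem 3 gives $[\hat v-u]\le M'\theta_p/\gamma'+\varepsilon/2$. This is at most $\varepsilon$ for a polynomially large $p$. ∎

## 5 Discussion

Zhang et al. compare K-HOrderDNN with Kolmogorov–Arnold networks (KANs) [22] and with TNNs. Theorem 2 matches both at once, subject to the stated bounds. A two-layer KAN with bounded Lipschitz edge functions has the form (2.3) after rescaling. A TNN $\sum_lc_l\prod_i\varphi_{li}(x_i)$ with $|\varphi_{li}|\le1$ has separation norm at most $\sum_l|c_l|$. Unlike TNN quadrature, our algorithm asks for no product structure in the coefficients or the source.

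The algorithm uses pairs of points that share their last coordinates, whereas ordinary training uses averages over single points. The standard statistical query argument [23] shows that this difference matters.

**Proposition 1.** *Consider the Dirichlet problems for the Poisson equation with solutions*
$$u_{\mathbf n}=\cos(2\pi\mathbf n\cdot x)\in\mathcal K(1,(4\pi)^3),\qquad\mathbf n\in\{1,2\}^d.$$
*Suppose that a deterministic method sees the data only through integrals against test functions $\psi$ on $\Omega$ or on a face, each returned with an arbitrary error of at most $\tau\|\psi\|_{L^2}$. To guarantee $L^2$ error below $1/2$, it needs at least $(2^d-1)\tau^2/(16\pi^2d)^2$ integrals.*

*Proof.* The $u_{\mathbf n}$ are orthogonal on $\Omega$, with squared norm $1/2$. On a face their restrictions form such a family, with each member repeated twice. In both cases Bessel's inequality gives $\sum_{\mathbf n}\langle u_{\mathbf n},\psi\rangle^2\le\|\psi\|^2$.

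The source is $u_{\mathbf n}$ times a number of modulus at most $16\pi^2d$. Hence the answer $0$ to any one query is admissible for all but at most $(16\pi^2d/\tau)^2$ indices. With fewer integrals than stated, two indices are consistent with all answers being $0$. Their solutions are at distance $1$, so the output has error at least $1/2$ for one of them. ∎

For this equation, the gradient of (2.1) with respect to the parameters of any network depends on the data only through such integrals. So in this error model, gradient training with inverse polynomial tolerance has exponential cost for every architecture. Theorem 5 solves the same problems at polynomial cost.

Our results have limits. The domain is a cube, and errors are measured in mean square. The output is larger than the network that it matches. The exponents are far too large for the stated parameters to be used in practice, and we report no experiments. Outer networks with unrestricted depth and weights are not covered.

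## 6 Conclusion

For PDEs on the cube, approximability by a bounded, smooth Kolmogorov superposition with Lipschitz outer functions can be turned into a polynomial-time computation. We proved this for the physics-informed loss of every linear problem with bounded measurable coefficients and data, and for the error of Lipschitz, strongly monotone nonlinear problems. The inner functions need not be known or smooth, and the coefficients enter only through point values. Natural next questions are whether the exponents can be made practical and whether curved high dimensional domains can be treated.

## Appendix A. Proof of Theorem 4

We approximate each network (3.10) uniformly by a function of controlled separation norm, and then apply Lemma 2.

**Step 1: the first hidden layer.** Put $R=d\Lambda$. Expand $\tanh(t-R)$ on $[0,2R]$ in a cosine series with coefficients $\tau_l$. This function has total variation at most $2$ and Lipschitz constant $1$. Hence
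$$|\tau_0|\le1,\qquad |\tau_l|\le\frac4{\pi l}\quad(l\ge1),\qquad \sum_l l^2\tau_l^2\le R^2.$$
Use the second bound for $l\le R^2$, and Cauchy–Schwarz with the third for $l>R^2$. This gives $\sum_l|\tau_l|=O(\log P)$. As in (3.1), the functions $z_q=\tanh(\sum_i\phi_{qi}(x_i))$ satisfy $\|z_q\|_{\rm sep}\le K$, where $1\le K=O(\log P)$.

**Step 2: the second hidden layer.** The function $y_l=W^{-1}\sum_qW_{lq}z_q$ satisfies $|y_l|\le1$ and $\|y_l\|_{\rm sep}\le K$.

The function $t\mapsto\tanh(b_l+Wt)$ is holomorphic and bounded by $1$ for $|\operatorname{Im}t|\le\pi/(4W)$. This strip contains the Bernstein ellipse with parameter $\varrho=1+1/(2W)$. A holomorphic function bounded by $1$ in that ellipse has $j$-th Chebyshev coefficient at most $2\varrho^{-j}$ in modulus [24, Theorem 8.1]. Truncation at degree $J$ therefore has error at most $4W\varrho^{-J}$ on $[-1,1]$.

The three-term recurrence and submultiplicativity give $\|T_j(y_l)\|_{\rm sep}\le(3K)^j$ for the Chebyshev polynomials $T_j$. Replacing each outer tanh by its truncation yields a function $w^\circ$ with
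$$\sup|w-w^\circ|\le4m\Lambda W\varrho^{-J},\qquad \|w^\circ\|_{\rm sep}\le B:=\Lambda+2m\Lambda(J+1)(3K)^J.$$

**Step 3: the final bound.** By Lemma 2, $\tilde w=\mathfrak B_pw^\circ$ satisfies $\|\tilde w\|_*\le B$ and
$$\max_{|\alpha|\le r}\|\partial^\alpha(\tilde w-w)\|_\infty\le\theta:=\theta_p+4(2p)^rm\Lambda W\varrho^{-J}.$$
Choose first $p=P^{O(1)}$ and then $J=O(W\log P)$ so that the right-hand side of (3.8) is at most $\varepsilon/2$. These choices do not depend on $w$, and they give $B=P^{O(W\log\log P)}$.

Inequalities (3.7) and (3.8) now yield $\mathcal J(\hat v)\le\mathcal J(w)+\varepsilon$ for every admissible network $w$. By Theorem 1 the cost is polynomial in $P$ and $B$. ∎
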